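\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\e}{{\rm e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Observation}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Proving sharpness of bounds on extreme events\\
using finitely many trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent\textbf{Abstract.}
We give a short proof of the strong duality theorem in Fantuzzi and Goluskin's
study of extreme events. The theorem, which goes back to Lewis and Vinter, says
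that auxiliary functions give arbitrarily sharp bounds on the maximum of a
continuous observable when trajectories of a locally Lipschitz ordinary
differential equation stay in a compact set over a finite time. Earlier proofs
use convex duality for measures, or they regularize a value function. Here a
near-optimal auxiliary function is written down in closed form in terms of
finitely many trajectories, and it is checked by the chain rule. One of the two
assumptions of the theorem turns out to be unnecessary. The same formula gives
strong duality on noncompact domains whenever any auxiliary function exists
and, under a stability assumption, over infinite time horizons.
\end{small}

\section{Introduction}
\label{s:intro}

Many questions about deterministic systems, from transient growth in fluid
flows to the safety of control systems, ask how large some quantity can become.
Any one trajectory gives a lower bound on the answer. An upper bound must
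account for all relevant trajectories at once, and one way to obtain it is to
find an \emph{auxiliary function}: a function of time and state that lies above
the quantity of interest and cannot increase as the system evolves.

This work concerns the sharpness of such bounds for ordinary differential
equations (ODEs). The central theorem in the treatment by Fantuzzi and
Goluskin~\cite[Theorem 2.1]{FG} states that, on a compact domain and over a
finite time, the infimum of the bounds given by continuously differentiable
auxiliary functions equals the true maximum. This property is called strong
duality. It is also the hypothesis under which bounds computed by
sum-of-squares optimization are shown to converge in~\cite[Theorem 4.1]{FG}.

The arguments for strong duality that we know of are of two kinds. The first
relaxes the maximization over trajectories to a linear program over measures,
shows that the relaxation leaves the optimal value unchanged, and applies
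convex duality. This is the approach of Lewis and Vinter~\cite{LV}, who treat
general optimal control problems and to whom the theorem is attributed
in~\cite{FG}. Measure formulations specific to extreme events are developed
in~\cite{MHS,SK}. The second kind starts from the value function, which assigns
to each point the largest future value of the observable. This function is
optimal but need not be differentiable, so it must be smoothed. The proof
in~\cite[Appendix D]{FG}, which is related to~\cite{HHT}, approximates the
observable, extends the time horizon, proves Lipschitz estimates for the flow
and for the value function, mollifies forward in time, and then estimates and
corrects the resulting errors. Li et al.~\cite{Li} reach a closely related
result for systems with disturbances by a similar route, using Kirszbraun's
extension theorem and the smoothing theorem of~\cite{LSW}.

The proof given here needs neither measures nor the value function. An
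auxiliary function has to be nearly optimal only along trajectories that start
from the initial set, and elsewhere it may be as large as is convenient. We
therefore cover those trajectories with finitely many thin tubes, each widening
fast enough that no trajectory can leave it, and multiply together one cutoff
function per tube. Beyond elementary consequences of compactness, only the
chain rule is used. In particular, we do not invoke Gronwall's inequality,
continuity of the flow, or any approximation theorem.

Both ingredients have a history. The decay of an exponentially weighted squared
distance between two solutions is the classical proof of uniqueness for ODEs,
and Chhatoi et al.~\cite{CHMS} use its analogue for the Wasserstein distance to
show that certain measure relaxations are exact. Covering a reachable set with
tubes around finitely many trajectories is the basis of simulation-based
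verification, as in the work of Girard and Pappas~\cite{GP} and of Duggirala,
Mitra and Viswanathan~\cite{DMV}. For monotone systems, barrier functions are
built from sampled trajectories in~\cite{GZJ}. What we add is the observation
that a product over tubes is already a differentiable auxiliary function that
meets every constraint exactly, which is all that strong duality requires.

Section~\ref{s:sharp} states the theorem and contains its entire proof.
Section~\ref{s:extensions} applies the same construction to noncompact domains
and infinite time horizons, two cases left open in~\cite{FG}, and
section~\ref{s:conclusions} concludes. The appendix proves a lemma that is
needed only for these extensions.

\section{Sharp bounds using finitely many trajectories}
\label{s:sharp}

Throughout, $F:\R\times\R^n\to\R^n$ is locally Lipschitz, the observable
$\Phi:\R\times\R^n\to\R$ is continuous, and the initial set $X_0\subset\R^n$ is
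nonempty and compact. We write $x(t;t_0,x_0)$ for the solution of
\begin{equation}
\label{e:ode}
\dot x=F(t,x),\qquad x(t_0)=x_0,
\end{equation}
and $\|\cdot\|$ for the Euclidean norm. Given a time interval $\T=[t_0,T]$ or
$\T=[t_0,\infty)$ on which all trajectories from $X_0$ exist, the quantity to
be bounded is
\begin{equation}
\Phi^*:=\sup_{x_0\in X_0,\;t\in\T}\Phi[t,x(t;t_0,x_0)].
\end{equation}

\subsection{Auxiliary functions and weak duality}

Let $\Omega\subseteq\T\times\R^n$ contain the graphs of all trajectories from
$X_0$. For a function $V$ that is continuously differentiable on a neighborhood
of $\Omega$, the derivative along solutions of the ODE is
$\Lie V:=\partial_tV+F\cdot\nabla_xV$. The class $\V(\Omega)$ of auxiliary
functions consists of all such $V$ for which
\begin{subequations}
\begin{align}
\Lie V&\le0\quad\text{on }\Omega,\label{e:decay}\\
\Phi&\le V\quad\text{on }\Omega.\label{e:above}
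\end{align}
\end{subequations}
If $V\in\V(\Omega)$ and $x(t)$ starts from $x_0\in X_0$, then
$\Phi[t,x(t)]\le V[t,x(t)]\le V(t_0,x_0)$ for all $t\in\T$. This gives the weak
duality inequality
\begin{equation}
\label{e:weak}
\Phi^*\le\inf_{V\in\V(\Omega)}\,\sup_{x_0\in X_0}V(t_0,x_0).
\end{equation}

\subsection{Strong duality with finite time horizon}

The following is Theorem 2.1 of~\cite{FG} with one assumption removed. That
assumption, labeled (A.2) there, asks that all trajectories starting in a
neighborhood of $X$ exist beyond time $T$.

\begin{theorem}
\label{th:main}
Let $\T=[t_0,T]$ be finite, and suppose that every trajectory starting from
$X_0$ at time $t_0$ stays in a compact set $X$ for $t\in\T$. Then, with
$\Omega=\T\times X$,
\begin{equation}
\label{e:strong}
\Phi^*=\inf_{V\in\V(\Omega)}\,\sup_{x_0\in X_0}V(t_0,x_0).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\delta>0$ and let $\lambda=\Phi^*+\delta$. By~\eqref{e:weak}, it is enough
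to find $V\in\V(\Omega)$ with $V(t_0,\cdot)=\lambda$ on $X_0$. On the compact
set $\Omega$, the function $\Phi$ is bounded and uniformly continuous and $F$
is Lipschitz.\footnote{Otherwise there are pairs of points in $\Omega$ along
which the difference quotients of $F$ tend to infinity. Since $F$ is bounded on
$\Omega$, the distance within each pair tends to zero. A subsequence of pairs
then converges to a single point, near which $F$ is not Lipschitz.}
Thus there are constants $M,L\ge0$ and $r>0$ such that, for all $t\in\T$ and
$x,y\in X$,
\begin{subequations}
\begin{align}
\Phi(t,x)&\le\lambda+M,\label{e:M}\\
\Phi(t,x)&\le\Phi(t,y)+\delta\quad\text{if }\|x-y\|\le r,\label{e:r}\\
\|F(t,x)-F(t,y)\|&\le L\|x-y\|.\label{e:L}
\end{align}
\end{subequations}
Let $\rho(t)=\frac r2\,\e^{L(t-T)}$. Cover $X_0$ by finitely many balls of
radius $\rho(t_0)$ with centers in $X_0$, and let $y_1(t),\dots,y_N(t)$ be the
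trajectories that start from these centers. Fix a nondecreasing $C^1$ function
$\theta:\R\to[0,1]$ with $\theta(s)=0$ for $s\le1$ and $\theta(s)=1$ for
$s\ge4$. Define
\begin{equation}
\label{e:V}
V:=\lambda+M\prod_{i=1}^N\theta(q_i),
\qquad\text{where}\qquad
q_i(t,x):=\frac{\|x-y_i(t)\|^2}{\rho(t)^2}.
\end{equation}
Each $y_i$ is $C^1$ because it solves~\eqref{e:ode}, and it can be continued
outside $\T$ along its tangent lines, so $V$ is $C^1$ on $\R\times\R^n$. There
are three properties to check.

\emph{Initial values.} Each $x_0\in X_0$ lies in one of the covering balls, so
$q_i(t_0,x_0)\le1$ for some~$i$. The product in~\eqref{e:V} then vanishes, and
$V(t_0,x_0)=\lambda$.

\emph{Condition~\eqref{e:decay}.} Since $\dot\rho=L\rho$ and $y_i(t)\in X$, the
chain rule and~\eqref{e:L} give
\begin{equation}
\label{e:Lq}
\Lie q_i=\frac{2}{\rho^2}
\Big\{(x-y_i)\cdot\big[F(t,x)-F(t,y_i)\big]-L\|x-y_i\|^2\Big\}\le0
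\end{equation}
on $\Omega$. Because $M$, $\theta$ and $\theta'$ are nonnegative,
\begin{equation}
\label{e:LV}
\Lie V=M\sum_{i=1}^N\theta'(q_i)\,\Lie q_i\prod_{j\ne i}\theta(q_j)\le0.
\end{equation}

\emph{Condition~\eqref{e:above}.} Let $(t,x)\in\Omega$. If $q_i(t,x)\le4$ for
some $i$, then $\|x-y_i(t)\|\le2\rho(t)\le r$, and~\eqref{e:r} gives
$\Phi(t,x)\le\Phi[t,y_i(t)]+\delta\le\lambda\le V(t,x)$. If not, every factor
in~\eqref{e:V} equals 1, and~\eqref{e:M} gives
$\Phi(t,x)\le\lambda+M=V(t,x)$.
\end{proof}

\begin{remark}
\label{obs:onesided}
The Lipschitz bound enters only in~\eqref{e:Lq}, where the one-sided estimate
$(x-y)\cdot[F(t,x)-F(t,y)]\le L\|x-y\|^2$ is enough. The theorem therefore
holds, with the same proof, for every continuous $F$ that obeys this estimate
for $t\in\T$ and $x,y\in X$.
\end{remark}

\section{Extensions}
\label{s:extensions}

When $\Omega$ is not compact, strong duality can fail in two ways. There may be
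no auxiliary functions at all, as in~\cite[Example 2.4]{FG}. With an infinite
horizon it can also happen that trajectories starting arbitrarily near $X_0$
exceed $\Phi^*$ by a fixed amount, as in~\cite[Examples 2.3 and 2.5]{FG}. The
next theorem gives strong duality under assumptions that exclude these two
situations.

\begin{theorem}
\label{th:general}
Let $\T$ be finite or infinite. Suppose that all trajectories from $X_0$ exist
on $\T$, and let $\Omega\subseteq\T\times\R^n$ be any set containing their
graphs. Assume that:
\begin{itemize}
\item[(B.1)] The class $\V(\Omega)$ is not empty;
\item[(B.2)] If $\T$ is infinite, then for each $\lambda>\Phi^*$ there is an
open set $U\supset X_0$ such that all trajectories starting from $U$ at time
$t_0$ exist on $\T$ and satisfy $\Phi\le\lambda$ there.
\end{itemize}
Then~\eqref{e:strong} holds.
\end{theorem}

The product in~\eqref{e:V} supplies the function in the following lemma, whose
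proof is in appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:P}
In the setting of Theorem~\ref{th:general}, for each $\lambda>\Phi^*$ there is
a $C^1$ function $P:\T\times\R^n\to[0,1]$ such that $\Lie P\le0$ everywhere,
$P(t_0,\cdot)=0$ on $X_0$, and $P=1$ wherever $\Phi>\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take any $W\in\V(\Omega)$. Then $\Phi^*$ is finite by~\eqref{e:weak}. Given
$\lambda>\Phi^*$, let $P$ be as in the lemma and set
\begin{equation}
V:=\lambda+\e^{W-\lambda}P.
\end{equation}
On $\Omega$ we have $\Lie V=\e^{W-\lambda}(P\,\Lie W+\Lie P)\le0$. Where
$\Phi\le\lambda$ we have $V\ge\lambda\ge\Phi$, and elsewhere in $\Omega$ we
have $V=\lambda+\e^{W-\lambda}\ge W\ge\Phi$. Hence $V\in\V(\Omega)$. Since
$V(t_0,\cdot)=\lambda$ on $X_0$ and $\lambda>\Phi^*$ is arbitrary, equality
holds in~\eqref{e:weak}.
\end{proof}

Over a finite horizon, then, the best bound provable on any domain is either
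$\Phi^*$ or $+\infty$. This includes the global domain $\Omega=\T\times\R^n$.
For that domain and an infinite horizon, (B.2) is also necessary for a finite
$\Phi^*$ to satisfy~\eqref{e:strong}, provided that trajectories starting near
$X_0$ exist for all time. Indeed, if a global auxiliary function has
$V(t_0,\cdot)<\lambda$ on $X_0$, the same is true on a neighborhood of $X_0$,
and $\Phi<\lambda$ along all trajectories from that neighborhood.

Theorem~\ref{th:general} also addresses a question raised
in~\cite[section 2.3.1]{FG}, namely whether Theorem~\ref{th:main} extends to
$\T=[t_0,\infty)$ when trajectories depend on their initial conditions in a
Lipschitz way. Suppose that trajectories from $X_0$ stay in a compact set $X$,
and that the maps $x_0\mapsto x(t;t_0,x_0)$, $t\ge t_0$, are defined on a common
neighborhood of $X_0$ and share a Lipschitz constant there. If $\Phi$ does not
depend on time, the answer is yes. The constant $\max_X\Phi$ belongs to
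$\V(\T\times X)$, which gives (B.1), and uniform continuity of $\Phi$ on a
compact neighborhood of $X$ gives (B.2). For time-dependent observables the
answer can be no, as the next example shows.

\begin{example}
Let $\dot x=0$, $X_0=\{0\}$, $\Omega=[0,\infty)\times[-1,1]$ and
$\Phi(t,x)=\tanh(tx)$. The flow is the identity and $\Phi^*=0$. For
$0<x\le1$, every $V\in\V(\Omega)$ satisfies $V(0,x)\ge V(t,x)\ge\tanh(tx)$ at
all $t\ge0$, so $V(0,x)\ge1$. By continuity $V(0,0)\ge1$, and~\eqref{e:strong}
fails.\hfill$\triangleleft$
\end{example}

\section{Conclusions}
\label{s:conclusions}

We have shown that strong duality for extreme events of ODEs follows from the
single formula~\eqref{e:V}. The function it defines makes no attempt to
approximate the value function, so nothing has to be smoothed, and nothing has
to be known about trajectories that start outside the initial set. This is why
assumption (A.2) of~\cite{FG} can be dropped and why the construction carries
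over to noncompact domains.

The construction proves existence and is not meant as a numerical method: it
uses exact trajectories, and the number of them can grow exponentially with the
dimension and the time horizon. We have not treated the controlled systems
covered by~\cite{LV}. Finally, Theorem~\ref{th:general} concerns $C^1$
auxiliary functions, and it does not decide when polynomial ones give sharp
bounds on noncompact domains.

\appendix

\section{Proof of Lemma~\ref{lem:P}}
\label{app:lemma}

Here, unlike in section~\ref{s:sharp}, we use continuous dependence on initial
data: the set of $(t,s,y)$ for which $x(t;s,y)$ exists is open, and $x(t;s,y)$
is continuous on it~\cite[Chapter V, Theorem 2.1]{Hartman}. For a set $A$ of
initial conditions at time $t_0$, let $\Gamma(A)$ be the union of the graphs of
their trajectories over the time interval under discussion.

\subsection{Finite time horizon}
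\label{app:finite}

Let $K$ be a nonempty compact set whose trajectories exist on $[t_0,T]$, and
let $G\supset\Gamma(K)$ be relatively open in $[t_0,T]\times\R^n$. We construct
a $C^1$ function $P:[t_0,T]\times\R^n\to[0,1]$ such that
\begin{equation}
\label{e:P}
\Lie P\le0\text{ everywhere},\qquad
P=0\text{ on }\Gamma(K),\qquad
P=1\text{ outside }G.
\end{equation}
The finite-horizon case of the lemma follows by taking $K=X_0$ and
$G=\{\Phi<\lambda\}$.

Since $\Gamma(K)$ is compact, there is $r>0$ such that $G$ contains the compact
set
\[
\Gamma_r:=\{(t,y+z):\,(t,y)\in\Gamma(K),\ \|z\|\le r\}.
\]
Let $L$ be a Lipschitz constant for $F$ on $\Gamma_r$. With these $r$ and $L$,
and with $K$ in place of $X_0$, define $q_1,\dots,q_N$ as in the proof of
Theorem~\ref{th:main} and set $P=\prod_i\theta(q_i)$. A point at which
$q_i\le4$ lies in $\Gamma_r$, so~\eqref{e:Lq} holds there. At a point where
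$q_i>4$ we have $\theta(q_i)=1$ and $\theta'(q_i)=0$. It follows that $P=1$
outside $\Gamma_r$ and, as in~\eqref{e:LV}, that $\Lie P\le0$ everywhere.
Lastly, $P$ is nonnegative, vanishes on $\{t_0\}\times K$ and cannot increase
along trajectories, so it vanishes on $\Gamma(K)$.

\subsection{Infinite time horizon}

Let $U$ be given by (B.2), and choose $\eta>0$ so that $U$ contains every point
within distance $\eta$ of $X_0$. For $j=0,1,\dots$ define the compact sets
\[
K_j:=\{x:\,\operatorname{dist}(x,X_0)\le\eta(1-2^{-j})\},
\]
so that $K_0=X_0$ and $K_j\subset\operatorname{int}K_{j+1}\subset U$. The set
$\Gamma(\operatorname{int}K_{j+1})$ is relatively open, because it consists of
the points $(t,y)$ for which $x(t_0;t,y)$ exists and lies in
$\operatorname{int}K_{j+1}$. Section~\ref{app:finite} therefore provides $P_j$
satisfying~\eqref{e:P} with $T=t_0+j+1$, $K=K_j$ and
$G=\Gamma(\operatorname{int}K_{j+1})$. Wherever both functions are defined we
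have $P_{j+1}\le P_j$, since $P_{j+1}=0$ on $\Gamma(K_{j+1})$ and $P_j=1$ off
this set.

For $t_0+j\le t\le t_0+j+1$, let $\chi_j(t)=\sin^2[\frac\pi2(t-t_0-j)]$ and
\[
P:=(1-\chi_j)P_j+\chi_jP_{j+1}.
\]
The weight $\chi_j$ rises from 0 to 1 and has zero derivative at both
endpoints. At time $t_0+j+1$, both adjacent pieces thus agree with $P_{j+1}$ to
first order, so $P$ is $C^1$. Moreover,
\[
\Lie P=(1-\chi_j)\,\Lie P_j+\chi_j\,\Lie P_{j+1}
+\dot\chi_j\,(P_{j+1}-P_j)\le0.
\]
At time $t_0$ we have $P=P_0=0$ on $X_0$. By (B.2), a point at which
$\Phi>\lambda$ lies outside $\Gamma(U)$. Every $P_j$ defined at that point
equals 1 there, and hence so does $P$.\qed

\end{document}
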